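\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[Tick-by-tick dynamics from one return]{Recovering semi-Markov tick-by-tick dynamics from the law of one return}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the semi-Markov model of Agrawal and Goswami, each tick multiplies the price by $1\pm\delta$, and continuations and reversals occur at two age-dependent hazard rates with positive sum. We ask whether the stationary law of the return over one horizon $T$ determines both rates on $[0,T]$. Within the class of smooth rates, it does if and only if $(1+\delta)^{n+1}(1-\delta)^n\neq1$ for every integer $n\ge1$. If the continuation rate is positive at age zero, the mean and the tails of the log return suffice for every $\delta\in(0,1)$. With additive ticks, by contrast, no model whose two rates are positive on $[T/2,T]$ is determined by its stationary price increment.
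\end{abstract}
\maketitle

\section{Introduction}
Models of market microstructure describe a price one tick at a time, and they are usually fitted to records of individual ticks. Fodra and Pham \cite{pham1,pham2} studied such a model with additive ticks, in which the rates of continuation and of reversal depend on the time since the last tick. Agrawal and Goswami \cite{AG} made the ticks proportional to the price and solved the forward problem of computing expected terminal payoffs from the two rates.

We study the inverse problem: does the law of the single random variable $P_T/P_0$ determine both rates? For stationary models with smooth rates, the answer depends on the tick size $\delta$. The rates on $[0,T]$ are always determined, unless $\delta$ belongs to an explicit sequence whose first term is $(\sqrt5-1)/2$. At each term of this sequence there are counterexamples (Corollary \ref{cor}).

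The mechanism is that $(1+\delta)(1-\delta)<1$. Reversals therefore push the log price down, and its two tails give two different equations for the two unknown functions. With additive ticks the two equations coincide.

The closest uniqueness theorem that we know is due to Buterin \cite{buterin}, who recovers one Volterra convolution kernel from the spectrum of a rank-one perturbation. Here two kernels have to be recovered from one distribution, and the number of ticks need not be a function of the observation. On the statistical side, Duval \cite{duval} estimates the jump density of a renewal reward process when the sampling step tends to zero. Our horizon is fixed, and the jumps depend on each other and on the waiting times.

\section{Price dynamics}
\subsection{Overview of the model}
We use the process $(P,I,S)$ of \cite{AG}. The state $I_t\in\{1,2,3,4\}$ records the direction $(-1)^{I_t}$ of the last tick, and $S_t$ is the time since that tick. A tick in the same direction occurs with intensity $h_+(S_t)$, and a tick in the opposite direction with intensity $h_-(S_t)$. An up-tick multiplies the price $P>0$ by $1+\delta$ and a down-tick multiplies it by $1-\delta$, where $0<\delta<1$. Put
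\[
1-F(t)=e^{-\int_0^t(h_++h_-)},\qquad f_\pm=h_\pm(1-F),\qquad \mu=\int_0^\infty(1-F(t))\,dt .
\]
The first four assumptions below are those of \cite{AG}. The last one makes the ticks stationary.
\begin{itemize}
\item[(A1)] $h_\pm\in C^1[0,\infty)$ and $h_\pm\ge0$.
\item[(A2)] $h_\pm$ are bounded.
\item[(A3)] $\int_0^\infty h_+=\int_0^\infty h_-=\infty$.
\item[(A4)] $h_++h_->0$ on $[0,\infty)$.
\item[(S)] $\mu<\infty$, $S_0$ has density $(1-F)/\mu$, and $I_0$ is uniform and independent of $S_0$.
\end{itemize}
A \emph{model} is a pair $(h_+,h_-)$ under these assumptions. It is \emph{smooth} if $h_\pm\in C^\infty[0,\infty)$.

We say that $h_+$ has \emph{finite order} if $h_+(t)\sim ct^{k-1}$ as $t\downarrow0$, for some $c>0$ and some real $k\ge1$. It is \emph{flat} if $h_+(t)=O(t^k)$ as $t\downarrow0$ for every $k$. It is \emph{regular} if it has finite order or is flat. By Taylor's theorem, $h_+$ is regular in every smooth model.

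Fix $T>0$, and let $U$ and $D$ count the up-ticks and the down-ticks in $(0,T]$. Then
\begin{equation}\label{Z}
\frac{P_T}{P_0}=(1+\delta)^{Z},\qquad Z=U-rD,\qquad r=\frac{-\log(1-\delta)}{\log(1+\delta)}.
\end{equation}
The map $\delta\mapsto r$ is an increasing bijection from $(0,1)$ to $(1,\infty)$. We regard $\delta$ and $T$ as known, so the datum is the law of $Z$. The additive model of \cite{pham1,pham2} corresponds to $r=1$, since its price increment is a fixed multiple of $U-D$.

\subsection{Law of the return}
Write $\hat u(s)=\int_0^\infty e^{-st}u(t)\,dt$, and set $a=\hat f_+$ and $b=\hat f_-$. For $R$ bounded and analytic on a half-plane $\Re s\ge\sigma>0$, let
\[
\Lambda[R]=\frac1{2\pi i}\int_{\Re s=\sigma}R(s)\,\frac{e^{sT}}{s^2}\,ds .
\]
If $R$ is the Laplace transform of a measure $\nu$ on $[0,\infty)$, then $\Lambda[R]=\int_{[0,T]}(T-t)\,\nu(dt)$. For non-zero complex \emph{weights} $x,y$, define
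\begin{align*}
K&=(x+y)a+xy(b^2-a^2),\\
N&=(x-1)^2\big(a+y(b^2-a^2)\big)+2(x-1)(y-1)b+(y-1)^2\big(a+x(b^2-a^2)\big),\\
Q&=(1-x^{-1})^2(1-ya)-2(1-x^{-1})(1-y)b+(1-y)^2(x^{-1}a+b^2-a^2).
\end{align*}

\begin{lemma}\label{gf}
The function $H(x,y)=E[x^Uy^D]$ is symmetric in $x$ and $y$, and
\begin{align}
H(x,y)&=1+\frac{T(x+y-2)}{2\mu}+\frac1{2\mu}\Lambda\Big[\frac N{1-K}\Big]\label{H1}\\
&=1+\frac{T(y-x^{-1})}{2\mu}+\frac x{2\mu}\,G,\qquad\text{where }G:=\Lambda\Big[\frac Q{1-K}\Big].\label{H2}
\end{align}
\end{lemma}
\begin{proof}
By (A2), $U+D$ is dominated by a Poisson variable, so the expectations below converge absolutely. Let $\xi_j$ be $x$ or $y$ according as the $j$th tick in $(0,T]$ is up or down. Expand $\prod_j(1+(\xi_j-1))$ and group the terms by their first and last factors. This gives
\[
x^Uy^D=1+\sum_i(\xi_i-1)+\sum_{i<j}(\xi_i-1)\,\xi_{i+1}\cdots\xi_{j-1}\,(\xi_j-1).
\]
By (S), ticks of each direction occur at mean rate $1/(2\mu)$. Hence the first sum has mean $T(x+y-2)/(2\mu)$. By the strong Markov property at the $i$th tick, the second sum has mean $(2\mu)^{-1}\int_0^T(T-t)\,\nu(dt)$, where for large $\Re s$
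\[
\hat\nu=\sum_{l\ge0}\mathbf e^\top\mathbf M(\mathbf X\mathbf M)^l\,\mathbf e,\qquad
\mathbf e=\begin{pmatrix}x-1\\y-1\end{pmatrix},\quad
\mathbf M=\begin{pmatrix}a&b\\b&a\end{pmatrix},\quad
\mathbf X=\begin{pmatrix}x&0\\0&y\end{pmatrix}.
\]
Since
\[
\mathbf M(\mathbf I-\mathbf X\mathbf M)^{-1}=\frac1{1-K}\begin{pmatrix}a+y(b^2-a^2)&b\\b&a+x(b^2-a^2)\end{pmatrix},
\]
we obtain \eqref{H1}, which is symmetric. Finally, $N=xQ-x^{-1}(x-1)^2(1-K)$ and $\Lambda[1]=T$ give \eqref{H2}.
\end{proof}

\begin{remark}
By \eqref{H1}, the law of $Z$ depends only on $\mu$ and on the restrictions of $h_\pm$ to $[0,T]$. These data are therefore the most that can be recovered.
\end{remark}

\section{An auxiliary comparison of two models}
In this section and the next, $\lambda\to\infty$ along a sequence of real numbers, and the weights depend on $\lambda$. The letters $c,C$ denote positive constants. The weights are \emph{admissible} if $|y|\le1$ and $c\lambda\le|x|\le\lambda^C$. As $f_\pm$ are bounded, admissible weights satisfy
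\begin{equation}\label{small}
a(s),\,b(s)=O(1/\lambda),\qquad Q(s)=1+O(1/\lambda)
\end{equation}
uniformly on each half-plane $\Re s\ge\varepsilon\lambda$ with $\varepsilon>0$.

We say that a model has the \emph{profile}
\[
\Psi(\zeta)=c_1\zeta^{-k_1}+c_2\zeta^{-k_2}\qquad(c_1,c_2\ge0,\ \ k_1,k_2>0)
\]
for given admissible weights if $K(\lambda\zeta)\to\Psi(\zeta)$ uniformly on each half-plane $\Re\zeta\ge\varepsilon>0$. Profiles are computed from the following consequence of dominated convergence. If $u$ is bounded, $k\ge1$, and $u(t)/t^{k-1}\to\ell$ as $t\downarrow0$, then
\begin{equation}\label{abel}
\lambda^k\hat u(\lambda\zeta)\to\ell\,\Gamma(k)\,\zeta^{-k}\quad\text{uniformly on }\Re\zeta\ge\varepsilon .
\end{equation}

\subsection{The dominant pole}
The first lemma adapts the classical dominant-root asymptotics of renewal theory \cite[Chapter XI]{feller}. Here the horizon stays fixed and the weights grow.

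\begin{lemma}\label{pole}
Suppose that a model has profile $\Psi$. Then the following hold.
\begin{enumerate}
\item Let $\Psi(1)=1$. There is $\gamma\in(0,1/2)$, depending only on $\Psi$, such that for large $\lambda$ the function $1-K$ has exactly one zero $\rho$ in $\Re s\ge(1-\gamma)\lambda$. This zero is simple, $\rho/\lambda\to1$, and $|1-K|\ge c$ on the boundary line. Moreover
\begin{equation}\label{res}
G=-\frac{Q(\rho)e^{\rho T}}{\rho^2K'(\rho)}+\frac1{2\pi i}\int_{\Re s=(1-\gamma)\lambda}\frac{Q}{1-K}\,\frac{e^{sT}}{s^2}\,ds .
\end{equation}
\item In general $\lambda^{-1}\log^+|G|\to T\zeta_0$. Here $\zeta_0$ is the positive solution of $\Psi(\zeta_0)=1$ if $\Psi\not\equiv0$, and $\zeta_0=0$ if $\Psi\equiv0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have $|\Psi(\zeta)|\le\Psi(|\zeta|)<1$ for $|\zeta|>1$, and $\Psi'(1)<0$. The set $\{|\zeta|\le1,\ \Re\zeta\ge1-\gamma\}$ shrinks to $\{1\}$ as $\gamma\downarrow0$. So for small $\gamma$ the only zero of $1-\Psi$ in $\Re\zeta\ge1-\gamma$ is the simple zero at $1$. Since $\Psi\to0$ at infinity, uniform convergence and Rouch\'e's theorem give the assertions about $1-K$. Moving the line of integration gives \eqref{res}.

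(2) If $\Psi\not\equiv0$, replace $\lambda$ by $\zeta_0\lambda$ to reduce to $\zeta_0=1$. Then $\lambda K'(\rho)\to\Psi'(1)$, so the first term of \eqref{res} has modulus $e^{(T+o(1))\lambda}$. The second term is $O(e^{(1-\gamma)T\lambda})$. If $\Psi\equiv0$, integration along $\Re s=\varepsilon\lambda$ gives $G=O(e^{\varepsilon T\lambda})$ for every $\varepsilon>0$.
\end{proof}

\subsection{A linear relation for the difference}\label{setup}
Consider two models whose rates differ somewhere on $[0,T]$. The objects of the second model carry a tilde, and we write $\Delta a=a-\tilde a$, $\Delta K=K-\tilde K$, and so on. Let $\tau$ be the infimum of the times at which $(f_+,f_-)\neq(\tilde f_+,\tilde f_-)$. Since $h_\pm(t)=f_\pm(t)/(1-\int_0^t(f_++f_-))$, continuity gives $\tau<T$.

Apply Lemma \ref{good} of the Appendix to those of $f_\pm-\tilde f_\pm$ that are not identically zero. \emph{Fix a sequence $\lambda\to\infty$ along which both limits in that lemma hold for each of them.} In the estimates of Sections 3 and 4, a transform written without an argument is evaluated at $\lambda$. Along this sequence,
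\begin{equation}\label{size}
|\Delta a|+|\Delta b|=e^{-(\tau+o(1))\lambda}>0 .
\end{equation}
We call a quantity \emph{negligible}, and denote it by $\mathcal E$, if it is $O(\lambda^{-j}(|\Delta a|+|\Delta b|))$ for every $j$. Then
\begin{equation}\label{J}
\begin{aligned}
J_a&:=\Delta a'+T\Delta a=(T-\tau+o(1))\Delta a+\mathcal E,\\
J_b&:=\Delta b'+T\Delta b=(T-\tau+o(1))\Delta b+\mathcal E .
\end{aligned}
\end{equation}
Indeed, if the support of $f_+-\tilde f_+$ begins at $\tau$, then $\Delta a'/\Delta a\to-\tau$. Otherwise $\Delta a$ and $\Delta a'$ are both negligible. The same applies to $\Delta b$.

We call admissible weights \emph{matched} if $G-\tilde G=O(\lambda^C)$. If the two models have profiles $\Psi$ and $\tilde\Psi$ for matched weights, Lemma \ref{pole}(2) shows that
\begin{equation}\label{sameroot}
\Psi(1)=1\quad\Longrightarrow\quad\tilde\Psi(1)=1 .
\end{equation}

\begin{lemma}\label{compare}
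Suppose that the weights are matched, that $K(\lambda)=1$, and that both models have the same profile $\Psi$. Put $\kappa=-\Psi'(1)$ and $\bar b=b(\lambda/2)+\tilde b(\lambda/2)$, and let
\begin{align*}
W&=\lambda|x|\big(|\Delta a|+|y|\,\bar b\,|\Delta b|\big),\\
\eta&=\lambda^{-1}+\sup_{\Re\zeta\ge1/2}\big(|K(\lambda\zeta)-\Psi(\zeta)|+|\tilde K(\lambda\zeta)-\Psi(\zeta)|\big),
\end{align*}
so that $\eta\to0$. Then the following hold.
\begin{enumerate}
\item If the weights are real, then $\lambda\Delta K\to0$.
\item Whenever $\lambda\Delta K\to0$,
\begin{equation}\label{key}
\lambda x\big[J_a+y(b+\tilde b)J_b\big]-2\kappa(1-y)\Delta b=O\big(\eta W+|\Delta b|/\lambda\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The zero given by Lemma \ref{pole} is $\lambda$ for the first model. Denote it by $\rho=\lambda+w$ for the second. Since $\Psi(\rho/\lambda)=1+O(\eta)$, we have $w/\lambda=O(\eta)$. On the segment from $\lambda$ to $\rho$, Cauchy's estimates give
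\[
\lambda K'(s),\ \lambda\tilde K'(s)=-\kappa+O(\eta),\qquad \tilde K''(s),\ \tilde Q'(s)=O(\lambda^{-2}).
\]
As $\Delta K=\tilde K(\rho)-\tilde K(\lambda)$, it follows that
\begin{equation}\label{w}
w=-(\kappa^{-1}+O(\eta))\,\lambda\Delta K,\qquad
\log\frac{K'(\lambda)}{\tilde K'(\lambda)}=-(\kappa^{-1}+O(\eta))\,\lambda\Delta K' .
\end{equation}

On the line $\Re s=(1-\gamma)\lambda$, both $\Delta a(s)$ and $\Delta b(s)$ are $O(e^{-(1-\gamma)\lambda\tau})$. So the integrals in \eqref{res} for the two models differ by $O(|x|e^{(1-\gamma)\lambda(T-\tau)})$. By \eqref{size} and $\tau<T$, this difference is $e^{\lambda T}\mathcal E$, and so is $G-\tilde G$. Subtract the two formulas \eqref{res} and divide by the first residue, whose modulus is of order $e^{\lambda T}/\lambda$. We obtain
\begin{equation}\label{ratio}
\frac{\tilde Q(\rho)}{Q(\lambda)}\cdot\frac{\lambda^2K'(\lambda)}{\rho^2\tilde K'(\rho)}\cdot e^{Tw}=1+\mathcal E .
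\end{equation}
The first two factors tend to $1$, so $e^{Tw}\to1$. For real weights the unique zero $\rho$ is real. Hence $w\to0$, and \eqref{w} proves (1).

For (2), write $\mathcal R$ for any term that is $O(\eta W+|\Delta b|/\lambda)$. Since $\eta W\ge c\lambda|\Delta a|$, this includes $O(|\Delta a|)$ and all negligible terms. We have the identity of functions
\[
\Delta K=x\big[\Delta a+y(b+\tilde b)\Delta b\big]+\big(y-xy(a+\tilde a)\big)\Delta a .
\]
On $\Re s\ge\lambda/2$, the last coefficient is $O(|x|/\lambda)$ and $|b(s)+\tilde b(s)|\le\bar b$. Cauchy's estimates and \eqref{J} therefore give $\lambda\Delta K=O(W)$, $\lambda\Delta K'=O(W)+\mathcal E$, and
\begin{equation}\label{DK}
\lambda(\Delta K'+T\Delta K)=\lambda x\big[J_a+y(b+\tilde b)J_b\big]+\mathcal R .
\end{equation}
The definition of $Q$, together with \eqref{small} and $1/x=O(1/\lambda)$, gives
\[
\log\big(\tilde Q(\lambda)/Q(\lambda)\big)=2(1-y)\Delta b+\mathcal R .
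\]
By hypothesis and \eqref{w}, $w\to0$, so we may take principal logarithms in \eqref{ratio}. Replacing $\rho$ by $\lambda$ in its first two factors costs $O(|w|/\lambda)=\mathcal R$. Using \eqref{w} again, we get
\[
2(1-y)\Delta b-\kappa^{-1}\lambda(\Delta K'+T\Delta K)=\mathcal R .
\]
Together with \eqref{DK}, this is \eqref{key}.
\end{proof}

\begin{remark}
Reading the first point of disagreement from the exponential decay of a difference of transforms is an idea from inverse spectral theory; see the local Borg--Marchenko theorem of Simon \cite{simon}. The factorization behind Lemma \ref{good} was used for another determination problem, concerning random walks, by Kwa\'snicki \cite{kw}.
\end{remark}

\section{Recovery of the hazard rates}
\begin{theorem}\label{main}
Let $r>1$, and suppose that two models give the same law to $Z$. Then $\mu=\tilde\mu$ and $h_\pm=\tilde h_\pm$ on $[0,T]$ in each of the following cases.
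\begin{enumerate}
\item Either $h_+(0)>0$, or $h_+$ has finite order and $\tilde h_+$ is regular.
\item $r=m/n$ in lowest terms with $m-n\ge2$, and both $h_+$ and $\tilde h_+$ are regular.
\item $r$ is irrational.
\end{enumerate}
In cases (1) and (2) it is enough that the two laws of $Z$ have the same mean and agree outside a bounded set.
\end{theorem}
\begin{proof}
Since $E[Z]=(1-r)T/(2\mu)$, we have $\mu=\tilde\mu$. By the symmetry of $H$,
\begin{equation}\label{curves}
H(x,x^{-r})=E[x^Z],\qquad H(x,x^{-1/r})=E[x^{-Z/r}],\qquad H(z^m,z^{-n})=E[z^{-nZ}].
\end{equation}
Here $x>0$, and the last identity holds for all complex $z\ne0$ when $r=m/n$. If the laws agree outside a bounded set, each of these expectations differs between the models by at most a power of $\lambda$, for admissible weights. So by \eqref{H2}, admissible weights of these three forms are matched.

Suppose that the rates differ on $[0,T]$, and adopt the setting of Section \ref{setup}. In each case we shall apply \eqref{key} to two choices of weights with the same $\lambda$ and reach a contradiction. Put $B=h_-(0)$ and $\tilde B=\tilde h_-(0)$.

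We first explain how real weights are chosen. Let $y=y(x)\in(0,1]$ be continuous in $x\ge1$. The quantity
\begin{equation}\label{tune}
K(\lambda)=xa(1-ya)+ya+xyb^2
\end{equation}
is less than $1$ at $x=1$ when $\lambda$ is large, and it tends to infinity with $x$. So we can \emph{tune} $x$ to make $K(\lambda)=1$. By \eqref{tune}, the tuned weights satisfy $c\lambda\le x\le C/(a+yb^2)$.

\medskip\noindent\textbf{Case (1): the right tail.}
After exchanging the models if necessary, $h_+$ has finite order and $\tilde h_+/h_+$ has a finite limit $\theta\ge0$ at zero. By \eqref{abel}, $a\sim A\lambda^{-k}$ with $A>0$ and $k\ge1$. In particular, tuned weights are admissible.

Tune along $y=x^{-r}$. Since $xy\le1$, we have $K(s)=xa(s)+O(1/\lambda)$ on $\Re s\ge\varepsilon\lambda$, and likewise for $\tilde K$. Thus $x\sim1/a$, and the profiles are $\zeta^{-k}$ and $\theta\zeta^{-k}$. By \eqref{sameroot}, $\theta=1$.

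Now $W=\lambda x|\Delta a|+O(|\Delta b|)$. So \eqref{key} and \eqref{J} give $\lambda x\Delta a=O(|\Delta b|)$. By \eqref{size}, $\Delta b\neq0$ for large $\lambda$, and
\begin{equation}\label{right}
\frac{\lambda\Delta a}a=O(|\Delta b|),\qquad \frac{\lambda J_a}a=O(|\Delta b|),\qquad J_b=(T-\tau+o(1))\Delta b .
\end{equation}

\medskip\noindent\textbf{Case (1): the left tail.}
Tune along $y=x^{-1/r}$. Then $x=O(1/a)$, and $xy\to\infty$ because $r>1$. Also $xy/\lambda^2$ is bounded. For $k=1$ this follows from $x=O(\lambda)$. For $k>1$ it follows from $xyb^2\le1$, because $B>0$ by (A4).

Pass to a subsequence along which $xa\to c_1$ and $xy/\lambda^2\to c_2$. The profiles are
\[
c_1\zeta^{-k}+c_2B^2\zeta^{-2}\quad\text{and}\quad c_1\zeta^{-k}+c_2\tilde B^2\zeta^{-2}.
\]
They coincide by \eqref{sameroot}, so \eqref{key} applies.

Suppose first that $B+\tilde B>0$. By \eqref{right}, $W=O(xy|\Delta b|)$ and
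\[
\lambda xy(b+\tilde b)J_b\sim(B+\tilde B)(T-\tau)\,xy\,\Delta b .
\]
Every other term of \eqref{key} is $o(xy|\Delta b|)$, which is a contradiction.

Suppose next that $B=\tilde B=0$. Then $k=1$ by (A4), and $h_+(0)=\tilde h_+(0)=A$. By (A1), uniformly on $\Re s\ge\lambda/2$,
\[
a(s),\ \tilde a(s)=A/s+O(\lambda^{-2}),\qquad b(s),\ \tilde b(s)=O(\lambda^{-2}).
\]
Hence the weights of both tails satisfy $xa=1+O(1/\lambda)$, $\Psi(\zeta)=1/\zeta$, $\eta=O(1/\lambda)$ and $W=O(|\Delta b|)$. For both, \eqref{key} becomes
\[
\frac{\lambda J_a}a-2\Delta b+y\Big[2+\frac{\lambda(b+\tilde b)}a\cdot\frac{J_b}{\Delta b}\Big]\Delta b=O(|\Delta b|/\lambda).
\]
On the left side, only $y$ depends on the choice of tail. The bracket is at least $2$ for large $\lambda$, by \eqref{right}. So the two values of $y$ differ by $O(1/\lambda)$. But they are of exact orders $\lambda^{-r}$ and $\lambda^{-1/r}$, and $r>1$. This contradiction proves case (1).

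\medskip\noindent\textbf{Case (2).}
By case (1), we may assume that $h_+$ and $\tilde h_+$ are both flat. Then $B,\tilde B>0$. Moreover $a(s)$ and $\tilde a(s)$ are $O(\lambda^{-j})$ for every $j$, uniformly on $\Re s\ge\varepsilon\lambda$.

Put $q=m-n$ and $\omega=e^{2\pi i/q}$. Take $(x,y)=(z^m,z^{-n})$ with $z=b(\lambda)^{-2/q}\xi$ and $1/2\le|\xi|\le2$. These weights are admissible, since $|x|$ has order $\lambda^{2m/q}$ and $m>q$. Uniformly in $\xi$, and for every $j$,
\begin{equation}\label{flat}
K(\lambda)=\xi^q+O(\lambda^{-j}),\qquad \Delta K=\xi^q\big(1-\tilde b^2/b^2\big)+O(\lambda^{-j}).
\end{equation}
By the intermediate value theorem and Rouch\'e's theorem, the equation $K(\lambda)=1$ has a real solution $\xi_1\to1$ and a solution $\xi_2\to\omega$. For both solutions the profiles are $\zeta^{-2}$ and $(\tilde B/B)^2\zeta^{-2}$. Thus $B=\tilde B$ by \eqref{sameroot}.

Lemma \ref{compare}(1) gives $\lambda\Delta K\to0$ for $\xi_1$. By \eqref{flat}, the same holds for $\xi_2$. Hence \eqref{key} applies to both. Put $X=b^{-2m/q}$ and $W_0=\lambda X|\Delta a|+\lambda^2|\Delta b|$. Then $W=O(W_0)$, and \eqref{key} and \eqref{J} give
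\[
\lambda X\Delta a+\frac{2\lambda^2}B\Delta b=o(W_0),\qquad
\omega^m\lambda X\Delta a+\frac{2\lambda^2}B\Delta b=o(W_0).
\]
Since $q\ge2$ and $\gcd(m,q)=1$, we have $\omega^m\neq1$. Therefore $W_0=o(W_0)$, which contradicts \eqref{size}.

\medskip\noindent\textbf{Case (3).}
Here $Z$ determines $(U,D)$, so all admissible weights are matched. By case (1), we may assume that $h_+(0)=\tilde h_+(0)=0$. Then $B,\tilde B>0$.

Fix $y\in\{1/2,1\}$ and tune $x$. By \eqref{abel}, $x\sim\lambda^2/(h_+'(0)+yB^2)$. The first profile is $\zeta^{-2}$ and the second is a multiple of it, so they coincide by \eqref{sameroot}. Dividing \eqref{key} by $\lambda x$ gives
\[
J_a+y(b+\tilde b)J_b=o\big(|\Delta a|+|\Delta b|/\lambda\big).
\]
The two values of $y$ show that $J_a$ and $J_b/\lambda$ are both $o(|\Delta a|+|\Delta b|/\lambda)$. This contradicts \eqref{J} and \eqref{size}.
\end{proof}

\begin{remark}
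The expected terminal price $\pi(t,p,i,s)$ of \cite{AG}, which enters the optimal quotes found there, involves the rates only up to age $T-t+s$. In the cases of Theorem \ref{main}, it is therefore determined by the law of the return at all ages $s\le t$.
\end{remark}

\section{The exceptional tick sizes}
For regular rates, the ratios $r\ge1$ not covered by cases (2) and (3) are those with $m-n\in\{0,1\}$. We now show that recovery fails for each of them.

\subsection{A linear family of models}
Given a model, let $u,v$ be real smooth functions with compact support in $\{t\ge T/2:f_+(t)f_-(t)>0\}$. For small $|\varepsilon|$, the densities
\begin{equation}\label{family}
f_+^\varepsilon=f_++\varepsilon u'',\qquad f_-^\varepsilon=f_-+\varepsilon v''
\end{equation}
define a model with rates $f_\pm^\varepsilon/(1-F-\varepsilon u'-\varepsilon v')$. It has the same $\mu$ as the original model, and it is smooth if the original model is.

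Expand $R=N/(1-K)$ as a power series in $a$ and $b$. A convolution containing two factors that vanish on $[0,T/2]$ vanishes on $[0,T]$. Hence, by \eqref{H1}, $H(x,y)$ is an \emph{affine} function of $\varepsilon$. Its slope is $1/(2\mu)$ times
\begin{equation}\label{slope}
\frac1{2\pi i}\int_{\Re s=\sigma}e^{sT}\big(R_a\hat u+R_b\hat v\big)\,ds ,
\end{equation}
where $\sigma$ is large and the subscripts denote partial derivatives. This integral is the value at $T$ of a sum of convolutions with $u$ and $v$. It therefore depends only on $u,v$ on $[0,T]$ and on $f_\pm$ on $[0,T/2]$.

\subsection{Different models with the same return}
\begin{theorem}\label{fail}
Let $T>0$. Then the following hold.
\begin{enumerate}
\item Let $r=(n+1)/n$ for an integer $n\ge1$. There is a one-parameter family of smooth models, pairwise different on $[0,T]$, that give the same law to $Z$.
\item Let $r=1$. Every model with $h_+,h_->0$ on $[T/2,T]$ belongs to a one-parameter family of models, pairwise different on $[0,T]$, that give the same law to $Z$. The family consists of smooth models if the given model is smooth.
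\end{enumerate}
\end{theorem}
\begin{proof}
In each case we find $u,v$, not both zero on $[0,T]$, for which \eqref{slope} vanishes at the weights that give the moment generating function of $Z$. Then \eqref{family} is the required family.

\medskip\noindent\textbf{Assertion (1).}
Choose a smooth model with $h_+=0$ and $h_-(t)=1/(T-t)$ on $[0,T/2]$, whose rates are positive on $(T/2,\infty)$ and eventually constant. On $[0,T/2]$ we have $f_+=0$ and $f_-=1/T$. So in \eqref{slope} we may evaluate $R_a$ and $R_b$ at $a=0$, $b=1/(Ts)$.

Take $(x,y)=(z^{n+1},z^{-n})$ with $z>0$. Then $1-K=1-z/(Ts)^2$, and
\[
R_a=\frac{p_1(s,z)}{(s^2-z/T^2)^2},\qquad R_b=\frac{p_2(s,z)}{(s^2-z/T^2)^2}.
\]
Here $p_1,p_2$ are polynomials of degree at most four in $s$, whose coefficients are real Laurent polynomials in $z$.

Let $u,v\in C_c^\infty(T/2,T)$. Then $e^{sT}\hat u(s)$ and $e^{sT}\hat v(s)$ are $O(|s|^{-2})$ at infinity in every left half-plane. So \eqref{slope} is the sum of the residues at $\rho=\pm\sqrt z/T$. The residue at either of these points is
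\[
\frac{\partial}{\partial s}\bigg|_{s=\rho}\ \frac{e^{sT}\big(p_1(s,T^2\rho^2)\hat u(s)+p_2(s,T^2\rho^2)\hat v(s)\big)}{(s+\rho)^2}
=e^{\rho T}\rho^{-j}\,(L_1\hat u+L_2\hat v)(\rho).
\]
Here $j$ is a fixed integer, and $L_1,L_2$ are fixed differential operators in $\rho$ with real polynomial coefficients. This step uses $m-n=1$, which makes $z$ a rational function of $\rho$.

It remains to solve the single equation $L_1\hat u+L_2\hat v=0$. We use the standard dimension count that proves Ore's common multiple property \cite{ore} for such operators. Let $\mathcal W_d$ be the real span of the operators $\rho^i\partial_\rho^{\,l}$ with $i+l\le d$. Its dimension is $(d+1)(d+2)/2$. If $L_1,L_2\in\mathcal W_{d_0}$, the linear map
\[
\mathcal W_d\times\mathcal W_d\to\mathcal W_{d+d_0},\qquad(M_1,M_2)\mapsto L_1M_1+L_2M_2,
\]
has a non-zero element $(M_1,M_2)$ in its kernel when $d$ is large.

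For a real $\psi\in C_c^\infty(T/2,T)$, define $\hat u=M_1\hat\psi$ and $\hat v=M_2\hat\psi$. Under the Laplace transform, $\rho$ corresponds to $d/dt$, and $\partial_\rho$ to multiplication by $-t$. Thus $u,v\in C_c^\infty(T/2,T)$ are the images of $\psi$ under two differential operators with polynomial coefficients, not both zero. We can therefore choose $\psi$ with $(u,v)\neq(0,0)$. Then \eqref{slope} vanishes for all $z>0$. By \eqref{curves}, the law of $Z$ does not depend on $\varepsilon$.

\medskip\noindent\textbf{Assertion (2).}
Take $(x,y)=(z,1/z)$ with $z>0$, and put $\beta=z+1/z$. Then $K=\beta a+b^2-a^2$ and $N=(\beta-2)\big((1-b)^2-a^2-(1-K)\big)$. Hence $R=(\beta-2)(\Phi-1)$, where
\[
\Phi=\frac{\varphi}{1-\beta\chi},\qquad\chi=\frac a{1+a^2-b^2},\qquad\varphi=\frac{(1-b)^2-a^2}{1+a^2-b^2}.
\]
The Jacobian matrix of $(a,b)\mapsto(\chi,\varphi)$ at the origin is $\operatorname{diag}(1,-2)$. So the entries of its inverse are convergent power series in $a,b$. For large $\Re s$ they are Laplace transforms of real measures on $[0,\infty)$, and so is $1/\varphi$.

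Fix a real non-zero $\psi\in C_c^\infty(T/2,T)$. With primes denoting $d/ds$, define $u,v$ by
\begin{equation}\label{add}
\chi_a\hat u+\chi_b\hat v=\hat\psi\chi',\qquad
\varphi_a\hat u+\varphi_b\hat v=(\hat\psi\varphi)'+T\hat\psi\varphi .
\end{equation}
The functions $u,v$ are sums of convolutions of $\psi$ and $t\psi$ with measures. They are therefore smooth and vanish on $[0,T/2]$, and they do not depend on $z$. By the chain rule,
\[
e^{sT}(\Phi_a\hat u+\Phi_b\hat v)=\big(e^{sT}\hat\psi\,\Phi\big)' ,
\]
so \eqref{slope} vanishes for every $z>0$. This remains true after $u,v$ are multiplied by a smooth cutoff that equals $1$ on $[0,T]$ and vanishes shortly after $T$. They then satisfy the support condition of \eqref{family}.

Finally, let $g$ be the function with transform $\hat\psi\varphi$. If $u=v=0$ on $[0,T]$, the second equation of \eqref{add} gives $(T-t)g(t)=0$ there. Since $\hat\psi=\hat g/\varphi$, this forces $\psi=0$, contrary to its choice.
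\end{proof}

\begin{corollary}\label{cor}
Let $T>0$ and $0<\delta<1$. The law of $P_T/P_0$ determines $(h_+,h_-)$ on $[0,T]$ throughout the class of smooth models if and only if
\[
(1+\delta)^{n+1}(1-\delta)^n\neq1\quad\text{for every integer }n\ge1 .
\]
If $\delta$ is rational, it determines them throughout the class of all models.
\end{corollary}
\begin{proof}
By \eqref{Z}, the equation $(1+\delta)^{n+1}(1-\delta)^n=1$ says that $r=(n+1)/n$. So the first assertion follows from cases (2) and (3) of Theorem \ref{main} and from Theorem \ref{fail}(1).

Let $\delta=i/j$ in lowest terms. If $r=m/n$, then $(j+i)^m(j-i)^n=j^{m+n}$. This is impossible, because a prime factor of $j$ divides neither $j+i$ nor $j-i$. Hence $r$ is irrational, and case (3) applies.
\end{proof}

\begin{remark}
There is exactly one exceptional size $\delta_n$ for each $n$. The first is $\delta_1=(\sqrt5-1)/2$, and $\delta_n\sim1/n$ because $r=1+\delta+O(\delta^2)$. By case (1) of Theorem \ref{main}, two smooth models that differ on $[0,T]$ can share a return law at $\delta_n$ only if both continuation rates are flat.
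\end{remark}

\section{Conclusion}
The additive model of \cite{pham1,pham2} and the proportional model of \cite{AG} are built on the same process of ticks, but their stationary price changes carry different information. With additive ticks, every model with positive rates can be deformed without changing the law of the increment over $[0,T]$. With proportional ticks and smooth rates, the law of the return determines both rates up to the horizon, except at the sizes $\delta_n$.

Two questions remain open. When $r$ is rational, we have not treated continuation rates that vanish at zero and are neither flat nor of finite order. Also, the proofs use the far tails of the return and give no stability estimate, so we make no claim about the accuracy attainable from finitely many observed returns.

\appendix
\section{}
\begin{lemma}\label{good}
Let $u\in L^1(0,\infty)$ be real and not almost everywhere zero, and let $\tau_u=\inf\operatorname{supp}u$. For every $\varepsilon>0$, the set of $\lambda\in[L,2L]$ at which
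\[
\Big|\frac{\log|\hat u(\lambda)|}\lambda+\tau_u\Big|+\Big|\frac{\hat u'(\lambda)}{\hat u(\lambda)}+\tau_u\Big|>\varepsilon
\]
has measure $o(L)$ as $L\to\infty$. In particular, finitely many such functions admit a common sequence $\lambda\to\infty$ along which $\lambda^{-1}\log|\hat u(\lambda)|\to-\tau_u$ and $\hat u'(\lambda)/\hat u(\lambda)\to-\tau_u$.
\end{lemma}
\begin{proof}
By translation we may assume $\tau_u=0$. The function $\hat u$ is bounded and analytic in $\Re s>0$. Let $s_k$ be its zeros there, repeated according to multiplicity. The canonical factorization \cite[Chapter II]{garnett} gives, for $\lambda>0$,
\[
\log|\hat u(\lambda)|=-c_0\lambda+\int_{\mathbb R}\frac{\lambda\,\nu(dt)}{\lambda^2+t^2}+\sum_k\phi_k(\lambda),\qquad
\phi_k(\lambda)=\log\Big|\frac{\lambda-s_k}{\lambda+\bar s_k}\Big| .
\]
Here $\nu$ is a signed measure, $c_0\ge0$, the function $e^{c_0s}\hat u(s)$ is bounded, and
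\[
\vartheta(L):=\int_{\mathbb R}\frac{|\nu|(dt)}{L^2+t^2}+\sum_k\frac{\Re s_k}{L^2+|s_k|^2}<\infty .
\]
By the Paley--Wiener theorem, $u$ vanishes on $[0,c_0]$, so $c_0=0$. By dominated convergence, $\vartheta(L)\to0$. Since $\hat u$ is real on $(0,\infty)$, we have $\hat u'/\hat u=(\log|\hat u|)'$ there.

Let $\lambda\in[L,2L]$. The integral term is $O(L\vartheta(L))$ and its derivative is $O(\vartheta(L))$.

Call a zero \emph{far} if its distance from $[L,2L]$ exceeds $L/2$. For a far zero, $|\lambda-s_k|\ge(L+|s_k|)/7$. Also
\[
|\phi_k(\lambda)|\le\frac{2\lambda\Re s_k}{|\lambda-s_k|^2},\qquad|\phi_k'(\lambda)|\le\frac{2\Re s_k}{|\lambda-s_k|^2}.
\]
So the far zeros together obey the same two bounds as the integral term.

Each remaining zero contributes at least $c/L$ to $\vartheta(L)$. Their number $M$ is therefore $o(L)$. For each of them, $\int_L^{2L}|\phi_k|\le CL$. By Markov's inequality, the sum of their $|\phi_k|$ exceeds $\varepsilon L$ only on a set of measure $O(M/\varepsilon)$. The sum of their derivatives is
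\[
\sum\Re\frac1{\lambda-s_k}+O(M/L).
\]
Up to normalization, the first term is the Hilbert transform of a positive measure of mass $M$. This measure has a point mass for each real zero and a Cauchy distribution for each other zero. By the weak-type inequality for the Hilbert transform of a finite measure \cite{loomis}, the term exceeds $\varepsilon$ in modulus only on a set of measure $O(M/\varepsilon)=o(L)$. As $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
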